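# A short proof of the Giné–Nickl central limit theorem for smoothed empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Giné and Nickl (Probab. Theory Relat. Fields 141:333–387, 2008) showed that the smoothed empirical process $\sqrt n(\mathbb P_n-\mathbb P)*\mu_n$ converges in law in $\ell^\infty(\mathcal F)$ for translation invariant pregaussian classes $\mathcal F$ with bounded means, under conditions on the envelopes, approximation error, entropy and small increments of the smoothed classes. We give a short proof of this theorem under a weaker entropy condition. Its main step is an elementary inequality: replacing a small centered random vector by twice a Gaussian vector with the same covariance can only increase an expected soft maximum. We also give a direct proof of their central limit theorem for kernel density estimators on the line, uniform over balls of $B^s_{11}(\mathbb R)$, $s>1/2$, for bounded densities and kernels of bounded variation. The bias restriction on the bandwidth is kept, the lower bound on the bandwidth is weakened, and the tail condition on the density is removed.

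**Mathematics subject classification** Primary: 60F05; Secondary: 62G07

**Keywords** Smoothed empirical processes · Pregaussian classes · Lindeberg's method · Kernel density estimation

## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a law $\mathbb P$ on $\mathbb R^d$, with empirical measure $\mathbb P_n$, and signed measures $\mu_n$ that approximate the point mass at the origin. If $\mu_n$ has density $h_n^{-d}K(\cdot/h_n)$, then $\mathbb P_n*\mu_n$ is the kernel density estimator. We are concerned with the convergence in law of

$$
f\longmapsto \sqrt n\int f\,d\big((\mathbb P_n-\mathbb P)*\mu_n\big),\qquad f\in\mathcal F, \tag{1}
$$

to the $\mathbb P$-Brownian bridge in $\ell^\infty(\mathcal F)$. For Donsker classes one compares (1) with the ordinary empirical process, as van der Vaart [19] did. Radulović and Wegkamp [14] discovered that (1) can also converge when $\mathcal F$ is only pregaussian, in which case no such comparison is available; see also [11,15]. The main general result of Giné and Nickl [6], their Theorem 3, gives conditions for this to happen and allows for unbounded classes. Its principal application is their Theorem 10, on kernel estimators indexed by Besov balls. The method was later applied to the estimation of Lévy measures [12,13].

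The proof in [6] follows Giné and Zinn [8, Theorem 3.2]. After passing to a finite net, one introduces Rademacher and then Gaussian multipliers. Bernstein's inequality and a union bound give an event on which the empirical distances within the net are dominated by the true ones. On that event, a local comparison theorem of Fernique is applied conditionally on the sample, and its error term is removed by Sudakov's minoration. The variant due to Nickl, Reiß, Söhl and Trabs [13], which frees the mesh of the net and admits larger envelopes, also goes back to [8].

Our first purpose is to prove Theorem 3 of [6] without this sequence of arguments. We keep the finite net and replace all the later steps just listed by the inequality

$$
E\max_{j\le N}S_j\le 2E\max_{j\le N}Z_j+8b\log N. \tag{2}
$$

Here $S$ is a sum of independent centered vectors with coordinates bounded by $b$, and $Z$ is centered Gaussian with the covariance of $S$. Up to constants, (2) is known. It follows from generic chaining and the majorizing measure theorem, see [11, Corollary 1.5 and Theorem 1.6] and [4, Lemma C.2], and a version is obtained through Gaussian comparison in [10, Lemma 3.1]. Quoting it would therefore only move the difficulty elsewhere. What we contribute is a proof of (2) in a few lines, from the concavity of the logarithm and two moments of a scalar normal variable.

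That proof uses Lindeberg's replacement method and the soft maximum, the latter as in Chatterjee [2] and Chernozhukov, Chetverikov and Kato [3]. The difference is that we double the Gaussian summands, so that each replacement is an inequality with no error term.

Our second purpose is to give a direct proof of Theorem 10 of [6], with weaker hypotheses in the non-Donsker range $1/2<s<1$. It uses (2), but neither entropy bounds for Besov balls nor prior knowledge that they are pregaussian. We do not revisit the part of [6] that refines and applies van der Vaart's theorem. No result of [6] is used in our proofs.

Section 2 fixes notation and lists the standard facts we need. Section 3 contains the complete proof of the general theorem. The result on kernel estimators is stated in Sect. 4 and proved in Sect. 5.

## 2 Notation and definitions

All functions on $\mathbb R^d$ are Borel measurable. The $X_i$ and an independent Rademacher sequence $\varepsilon_i$ are coordinates on a product space with probability $\Pr$. Put

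$$
\nu_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_i)-\mathbb Pg\big),\qquad 
\nu_n^\varepsilon(g)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_ig(X_i).
$$

We write $\|\mu\|$ for the total variation norm of a measure, $\|Y\|_{\mathcal A}=\sup_{g\in\mathcal A}|Y(g)|$, and $\rightsquigarrow$ for convergence in law. For $\mathcal A\subseteq\mathcal L^2(\mathbb P)$ let

$$
\mathcal A'_\delta=\{g-g':g,g'\in\mathcal A,\ \|g-g'\|_{2,\mathbb P}\le\delta\}.
$$

The metric entropy $H(\mathcal A,\delta)$ is the logarithm of the least number of closed $L^2(\mathbb P)$-balls of radius $\delta$, with centers in $\mathcal A$, that cover $\mathcal A$.

Let $\mathbb H$ be the Hilbert space $L^2(\mathbb P)$ modulo constants, with the covariance as inner product and the standard deviation $\rho$ as norm. The $\mathbb P$-Brownian bridge $\mathbb G$ is the isonormal process of $\mathbb H$. A class $\mathcal F$ is *pregaussian* if $\mathbb G$ has a version with bounded, $\rho$-uniformly continuous paths on $\mathcal F$. It is *translation invariant* if $f(\cdot+y)\in\mathcal F$ for all $f\in\mathcal F$ and $y\in\mathbb R^d$.

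We use three textbook facts.

**(F1)** A pregaussian class is $\rho$-totally bounded, and $E\sup_{\rho(f-f')\le\eta}|\mathbb G(f)-\mathbb G(f')|\to0$ as $\eta\to0$ [20, Example 1.5.10 and Appendix A.2].

[The limit follows by dominated convergence, since bounded Gaussian processes have integrable suprema. Total boundedness needs no minoration theorem. If it failed, there would be $a>0$ and $f_k\in\mathcal F$, each at distance at least $a$ from the span of its predecessors. Successive conditioning would then give $\Pr\{\max_{k\le m}|\mathbb G(f_k)|\le R\}\le\Pr\{a|N(0,1)|\le R\}^m\to0$ for every $R$.]

**(F2)** Bounded processes on a totally bounded semimetric space converge in law in $\ell^\infty$ if their finite dimensional distributions converge and they are asymptotically uniformly equicontinuous in probability [20, Theorems 1.5.4 and 1.5.7].

**(F3)** If $\rho(g)\le\delta$ for all $g\in\mathcal A$, then for $\tau>0$ [20, Lemma 2.3.7]

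$$
(1-4\delta^2/\tau^2)\,{\Pr}^*\{\|\nu_n\|_{\mathcal A}>\tau\}\le2\,{\Pr}^*\{\|\nu_n^\varepsilon\|_{\mathcal A}>\tau/4\}.
$$

We need (F3) only because one hypothesis in [6] is phrased in terms of $\nu_n^\varepsilon$.

## 3 The uniform CLT for smoothed empirical measures

### 3.1 Two lemmas

**Lemma 1** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\mathbb R^N$ whose coordinates are bounded in absolute value by $b$. Let $S=\sum_i\xi_i$, and let $Z$ be a centered Gaussian vector with the covariance of $S$. Then* (2) *holds.*

*Proof* By scaling we may take $b=1/8$. Let $\Phi(x)=\log\sum_{j\le N}e^{x_j}$. Let $\xi$ be one of the summands, and let $\zeta$ be centered Gaussian with four times its covariance. We claim that

$$
E\Phi(x+\xi)\le E\Phi(x+\zeta),\qquad x\in\mathbb R^N. \tag{3}
$$

Fix $x$. The weights $p_j=e^{x_j-\Phi(x)}$ sum to one. For $y\in\mathbb R^N$ write $\hat y_j=y_j-\sum_kp_ky_k$, and put $\psi(u)=e^u-1-u$. Since $\sum_jp_j\hat y_j=0$,

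$$
\Phi(x+y)-\Phi(x)=\sum_kp_ky_k+\log\Big(1+\sum_jp_j\psi(\hat y_j)\Big).
$$

The linear term has mean zero for $y=\xi$ and for $y=\zeta$. Moreover $|\hat\xi_j|\le1/4$, so $\sigma_j^2:=E\hat\xi_j^2\le1/16$, and $\hat\zeta_j$ is $N(0,4\sigma_j^2)$.

From $\log(1+v)\le v$ and $\psi(u)\le3u^2/4$ for $|u|\le1$, we get

$$
E\Phi(x+\xi)-\Phi(x)\le\frac34\sum_jp_j\sigma_j^2.
$$

In the other direction, $\psi(u)\ge u_+^2/2$ for all $u$, and hence $\log(1+\psi(u))\ge u_+^2/2-u_+^4/8$. By concavity of the logarithm,

$$
E\Phi(x+\zeta)-\Phi(x)\ge\sum_jp_jE\log\big(1+\psi(\hat\zeta_j)\big)\ge\sum_jp_j(\sigma_j^2-3\sigma_j^4).
$$

As $3\sigma_j^2<1/4$, this proves (3).

Now replace the summands one at a time by independent Gaussian vectors, applying (3) conditionally on the other summands. This gives $E\Phi(S)\le E\Phi(2Z)$. The lemma follows because $\max_jx_j\le\Phi(x)\le\max_jx_j+\log N$. □

For $\mathcal A\subseteq\mathbb H$, let $w(\mathcal A)$ be the supremum of $E\|\mathbb G\|_{\mathcal A_0}$ over finite sets $\mathcal A_0\subseteq\mathcal A$. Since $\mathbb G:\mathbb H\to L^2(\Pr)$ is linear and continuous, $w$ is unchanged by taking the closed symmetric convex hull. If $Q$ is an orthogonal projection, then $w(Q\mathcal A)\le w(\mathcal A)$ by Jensen's inequality, because $\mathbb G\circ Q$ and $\mathbb G\circ(I-Q)$ are independent and centered.

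The next lemma is a form of the classical fact that convex hulls of pregaussian classes are pregaussian, see Dudley [5]. We include the projection argument that proves it.

**Lemma 2** *Let $\mathcal C$ be the closed symmetric convex hull in $\mathbb H$ of a pregaussian class $\mathcal F$. Then*

$$
\varphi(\delta):=w\big(\{g\in\mathcal C:\rho(g)\le\delta\}\big)\to0\qquad\text{as }\delta\to0.
$$

*Proof* Fix $\eta>0$ and put $\mathcal D_\eta=\{f-f':f,f'\in\mathcal F,\ \rho(f-f')\le\eta\}$. Let $e_1,\dots,e_m$ be an orthonormal basis of the span of a finite $\eta$-net in $\mathcal F$, and let $Q$ be the projection onto the orthogonal complement of that span. As $Q$ annihilates the net, $Q\mathcal F\subseteq Q\mathcal D_\eta$. Therefore

$$
w(Q\mathcal C)\le w(Q\mathcal F)\le w(Q\mathcal D_\eta)\le w(\mathcal D_\eta).
$$

Also $|\mathbb G(g-Qg)|\le\rho(g)(\sum_k\mathbb G(e_k)^2)^{1/2}$ almost surely for each $g$. Thus $\varphi(\delta)\le w(\mathcal D_\eta)+\delta\sqrt m$. Let $\delta\to0$ and then $\eta\to0$, using (F1). □

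### 3.2 Pregaussian classes

Given finite signed measures $\mu_n$, put

$$
T_nf(x)=\int f(x+y)\,d\mu_n(y),\qquad\mathcal F_n=\{T_nf:f\in\mathcal F\}.
$$

The process (1) is then $f\mapsto\nu_n(T_nf)$.

**Theorem 1** *Let $\mathcal F$ be a translation invariant $\mathbb P$-pregaussian class on $\mathbb R^d$ with $\sup_{f\in\mathcal F}|\mathbb Pf|<\infty$. Let $\mu_n$ be signed Borel measures with $\sup_n\|\mu_n\|<\infty$ and $\mathcal F\subseteq\mathcal L^1(|\mu_n|)$ for all $n$. Suppose that, for some positive numbers $M_n$ and $\delta_n\to0$,*

(a) *$|g|\le M_n$ for all $g\in\mathcal F_n$;*

(b) *$\sup_{f\in\mathcal F}\|T_nf-f\|_{2,\mathbb P}\to0$;*

(c) *$\|\nu_n^\varepsilon\|_{(\mathcal F_n)'_{\delta_n}}\to0$ in outer probability;*

(d) *$M_nH(\mathcal F_n,\delta_n)/\sqrt n\to0$.*

*Then $\sqrt n(\mathbb P_n-\mathbb P)*\mu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$. If also $\sqrt n\sup_{f\in\mathcal F}|\mathbb P(T_nf-f)|\to0$, then $\sqrt n(\mathbb P_n*\mu_n-\mathbb P)\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$.*

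*Proof* The second assertion is immediate from the first. By (b), the variance of $\nu_n(T_nf)-\nu_n(f)$ tends to zero, so the finite dimensional distributions converge by the ordinary central limit theorem. By (F1) and (F2), it remains to prove asymptotic equicontinuity.

(1) *The smoothed functions lie in a fixed convex set.* Let $\kappa=1\vee\sup_n\|\mu_n\|$, and let $\mathcal C$ be as in Lemma 2. The class $\mathcal F$ is bounded in $L^2(\mathbb P)$, since its means and variances are bounded. Fubini's theorem and translation invariance therefore give, for $f\in\mathcal F$ and $u\in\mathbb H$,

$$
\operatorname{Cov}(T_nf,u)=\int\operatorname{Cov}\big(f(\cdot+y),u\big)\,d\mu_n(y)\le\sup_{g\in\kappa\mathcal C}\operatorname{Cov}(g,u).
$$

No hyperplane strictly separates $T_nf$ from the closed convex set $\kappa\mathcal C$, so $\mathcal F_n\subseteq\kappa\mathcal C$.

(2) *Equicontinuity.* Write $H_n=H(\mathcal F_n,\delta_n)$. Choose a $\delta_n$-net $\mathcal N_n\subseteq\mathcal F_n$ with $e^{H_n}$ elements, and for each $f$ a point $\pi_nf\in\mathcal N_n$ with $\|T_nf-\pi_nf\|_{2,\mathbb P}\le\delta_n$. Fix $\delta>0$ and let

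$$
\mathcal E_n=\{g-g':g,g'\in\mathcal N_n,\ \rho(g-g')\le2\delta\}.
$$

By (b), $\sup_f\rho(f-\pi_nf)\le\delta/2$ for large $n$, and then

$$
\sup_{\rho(f-f')\le\delta}|\nu_n(T_nf-T_nf')|\le2\|\nu_n\|_{(\mathcal F_n)'_{\delta_n}}+\|\nu_n\|_{\mathcal E_n}. \tag{4}
$$

The first term on the right tends to zero in outer probability, by (c) and (F3).

The class $\mathcal E_n$ is symmetric, has at most $e^{2H_n}$ elements, and is uniformly bounded by $2M_n$. By step (1) it is contained in $2\kappa\{g\in\mathcal C:\rho(g)\le\delta\}$. Lemma 1, applied to $\xi_i=n^{-1/2}(g(X_i)-\mathbb Pg)_{g\in\mathcal E_n}$ with $b=4M_n/\sqrt n$, gives

$$
E\|\nu_n\|_{\mathcal E_n}\le4\kappa\varphi(\delta)+64M_nH_n/\sqrt n.
$$

By (d) and Lemma 2, this tends to zero as $n\to\infty$ and then $\delta\to0$. Markov's inequality and (4) complete the proof. □

The theorem of Giné and Nickl corresponds to $\delta_n=n^{-1/4}$.

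**Corollary 1** ([6, Theorem 3]) *Let $\mathcal F$ be as in Theorem 1. Let $\mu_n$ be finite signed measures of total mass one that converge weakly to the point mass at $0$, with $\mathcal F\subseteq\mathcal L^1(|\mu_n|)$. Assume* (a), (b), *and* (c) *with $\delta_n=n^{-1/4}$. Assume also that $H(\mathcal F_n,\epsilon)\le\lambda_n(\epsilon)/\epsilon^2$ for $0<\epsilon<1$, where $\sup_n\lambda_n(\epsilon)\to0$ as $\epsilon\to0$, and that*

$$
M_n\le\Big(5\sqrt{\lambda_n(n^{-1/4})}\Big)^{-1}
$$

*for large $n$. Then both assertions of Theorem 1 hold.*

*Proof* The uniform boundedness principle gives $\sup_n\|\mu_n\|<\infty$. Condition (d) holds because

$$
\frac{M_nH(\mathcal F_n,n^{-1/4})}{\sqrt n}\le M_n\lambda_n(n^{-1/4})\le\frac15\sqrt{\lambda_n(n^{-1/4})}\to0.\qquad\square
$$

*Remark 1* The further requirement in [6] that $\lambda_n(\epsilon)/\epsilon^2\to\infty$ is not needed. The last display also shows that the bound on $M_n$ can be relaxed to $M_n\lambda_n(n^{-1/4})\to0$.

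## 4 Application to kernel estimators

From now on $d=1$, and $\|\cdot\|_p$ refers to Lebesgue measure. A *kernel of order $r>0$* is an even integrable function $K$ with $\int K=1$, $\int|z|^r|K(z)|\,dz<\infty$, and $\int z^jK(z)\,dz=0$ for all integers $1\le j<r$. We write $K_h=h^{-1}K(\cdot/h)$. The symbol $\mathsf C^t(\mathbb R)$ denotes the usual Hölder space of bounded functions; for integer $t$ it consists of the functions with bounded continuous derivatives up to order $t$. The definition of the Besov space $B^s_{11}(\mathbb R)$ is recalled in Sect. 5.1.

**Theorem 2** *Let $\mathbb P$ have a density $p_0$ that is either bounded (put $t=0$) or in $\mathsf C^t(\mathbb R)$ for some $t>0$. Let $\mathcal U$ be a class of functions that is bounded in $B^s_{11}(\mathbb R)$, where $s>1/2$. Let $K$ be a kernel of bounded variation and of order $r$, $0<r\le s+t$, and let $h_n>0$ satisfy $\sqrt n\,h_n^r\to0$. If $s<1$, assume in addition that*

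$$
\sqrt n\,h_n^{1-s}/\log n\to\infty. \tag{5}
$$

*Then $\mathcal U$ is $\mathbb P$-pregaussian, and $\sqrt n(\mathbb P_n*K_{h_n}-\mathbb P)\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal U)$.*

*Proof* See Sect. 5. □

*Remark 2* Theorem 10 of [6] is the case $r<s+t$, with two stronger assumptions when $s<1$:

$$
\sup_x(1+|x|)p_0(x)<\infty,\qquad h_n^{1-s}n^{(2s-1)/(8s)}\to\infty.
$$

The second implies (5), since $(2s-1)/(8s)<1/8$. Theorem 9 of [6] concerns balls of $B^1_{1\infty}(\mathbb R)$, with $r<t+1$ and $h_nn^\alpha\to\infty$ for some $\alpha>0$. It also follows, because these balls are bounded in $B^s_{11}(\mathbb R)$ for every $s<1$, and $s$ may be taken close to one.

## 5 Remaining proofs

We reduce Theorem 2 to Donsker's theorem for distribution functions by integrating by parts. For index functions of bounded, or locally bounded, variation this device is used in [16] and [1]. Here it is applied to each dyadic block. Related ideas appear in work on wavelet estimators [7] and on smoothed empirical processes in Hölder norms [9]. The idea of combining the smoothness of $f$ and $p_0$ in the bias is taken from [6].

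### 5.1 Besov spaces

Take a smooth even function $\chi_0$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. For $l\ge1$ put $\chi_l(u)=\chi_0(2^{-l}u)-\chi_0(2^{1-l}u)$. Let $\Delta_l$ be the Fourier multiplier with symbol $\chi_l$, let $\Delta_{-1}=0$, and write $f_l=\Delta_lf$. The space $B^s_{11}(\mathbb R)$ consists of the integrable functions for which the norm

$$
\sum_{l\ge0}2^{ls}\|f_l\|_1
$$

is finite. For such functions, $f=\sum_lf_l$ in $L^1$. This is the definition adopted in [6], and it is equivalent to the one by differences [18, Sects. 2.5.7 and 2.5.12].

We use two standard estimates [18, Sects. 1.3.2 and 2.5.7]. If $g$ has spectrum in $[-2^{l+1},2^{l+1}]$, then

$$
\|D^kg\|_q\lesssim2^{l(k+1/p-1/q)}\|g\|_p,\qquad1\le p\le q\le\infty. \tag{6}
$$

If $p_0$ is as in Theorem 2, then $\|\Delta_lp_0\|_\infty\lesssim2^{-lt}$. The constants implied by $\lesssim$ do not depend on $n$, on the scale parameters, or on $f\in\mathcal U$.

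### 5.2 Oscillations

Let $F_0$ be the distribution function of $\mathbb P$. It is Lipschitz because $p_0$ is bounded. Put $A_n(x)=\nu_n(\mathbf 1_{(-\infty,x]})$ and $A_\infty=W\circ F_0$, where $W$ is a standard Brownian bridge on $[0,1]$. Write

$$
\omega(A,\delta)=\sup_{|x-y|\le\delta}|A(x)-A(y)|.
$$

We recall the classical bound $E\omega(W,\delta)\lesssim\sqrt{\delta\log(2/\delta)}$ for $0<\delta\le1$; see, e.g., [20, Corollary 2.2.8]. Estimates like the next one go back to Stute [17]. The version we need follows quickly from Lemma 1.

**Lemma 3** *Let $p_0$ be bounded and fix $0<\gamma<1/2$. For all $\delta>0$ and $n\ge2$,*

$$
E\omega(A_\infty,\delta)\lesssim(\delta\wedge1)^\gamma,\qquad E\omega(A_n,\delta)\lesssim(\delta\wedge1)^\gamma+\frac{\log n}{\sqrt n}.
$$

*Proof* The first bound follows from the one for $W$. Almost surely $A_n=\alpha_n\circ F_0$, where $\alpha_n$ is the uniform empirical process, so it suffices to prove the second bound for $\alpha_n$. If $u^-\le u\le u^+$ are neighbouring points of the grid $\{j/n:0\le j\le n\}$, monotonicity gives

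$$
\alpha_n(u^-)-n^{-1/2}\le\alpha_n(u)\le\alpha_n(u^+)+n^{-1/2}.
$$

Apply Lemma 1, with $b=n^{-1/2}$ and $N\le(n+1)^2$, to the increments of $\alpha_n$ between grid points at distance at most $\delta+2/n$. This yields

$$
E\omega(\alpha_n,\delta)\le2E\omega(W,\delta)+2E\omega(W,2/n)+\frac{16\log(n+1)+2}{\sqrt n},
$$

which implies the claim. □

Let $A$ be bounded, and let $g$ be continuously differentiable with $g,g'\in L^1$. Define $\Lambda(g,A)=-\int g'A$. Fubini's theorem gives $\nu_n(g)=\Lambda(g,A_n)$.

**Lemma 4** *For such $g$ and $A$, and every $\delta>0$,*

$$
|\Lambda(g,A)|\le\omega(A,\delta)\big(\|g'\|_1+\|g\|_1/\delta\big).
$$

*Proof* The average $\tilde A(x)=\delta^{-1}\int_0^\delta A(x+y)\,dy$ is within $\omega(A,\delta)$ of $A$, and it is Lipschitz with constant $\omega(A,\delta)/\delta$. Integration by parts gives $\Lambda(g,A)=\int g'(\tilde A-A)+\int g\tilde A'$. □

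### 5.3 Proof of Theorem 2

Write $h=h_n$ and note that $h\to0$. Fix $\gamma$ with $(1-s)_+<\gamma<1/2$, and put $f^L=\sum_{l\le L}f_l$. We have

$$
\sqrt n(\mathbb P_n*K_h-\mathbb P)f=Y_n(f)+\sqrt n(\mathbb P*K_h-\mathbb P)f,\qquad Y_n(f):=\nu_n(f*K_h).
$$

Since $K$ and $p_0$ are bounded, both terms are continuous in $f\in L^1$. They may therefore be expanded along $f=\sum_lf_l$.

(1) *The bias.* Let $\bar p_0(x)=p_0(-x)$ and $u_l=f_l*\bar p_0$. Then

$$
(\mathbb P*K_h-\mathbb P)f=\sum_l\int K(z)\big(u_l(hz)-u_l(0)\big)\,dz.
$$

As $u_l=f_l*(\Delta_{l-1}+\Delta_l+\Delta_{l+1})\bar p_0$, we have $\|u_l\|_\infty\lesssim2^{-lt}\|f_l\|_1$. Let $m$ be the integer with $m<r\le m+1$. By (6), $u_l(y)$ differs from its Taylor polynomial of degree $m$ at zero by at most a constant times

$$
\|u_l\|_\infty\min\big\{(2^l|y|)^m,(2^l|y|)^{m+1}\big\}\le\|u_l\|_\infty(2^l|y|)^r.
$$

The kernel annihilates the nonconstant terms of this polynomial. Since $r-t\le s$,

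$$
|(\mathbb P*K_h-\mathbb P)f|\lesssim h^r\sum_l2^{l(r-t)}\|f_l\|_1\lesssim h^r=o(n^{-1/2}).
$$

It remains to show that $\mathcal U$ is pregaussian and that $Y_n\rightsquigarrow\mathbb G$.

(2) *The limit process.* For fixed $L$, (6) gives $\sup_{f\in\mathcal U}\|(f^L)'\|_1<\infty$. Hence

$$
A\longmapsto\big(\Lambda(f^L,A)\big)_{f\in\mathcal U} \tag{7}
$$

is a bounded linear map for the supremum norms. In particular $G_L(f)=\Lambda(f^L,A_\infty)$ is a continuous linear image of $W$, and so a tight Gaussian element of $\ell^\infty(\mathcal U)$. By Lemmas 3 and 4 and (6),

$$
E\sup_{f\in\mathcal U}|\Lambda(f_l,A_\infty)|\lesssim2^{l(1-s)}E\omega(A_\infty,2^{-l})\lesssim2^{-l(\gamma+s-1)}.
$$

This is summable. Thus $G_L$ converges in $\ell^\infty(\mathcal U)$, almost surely and in mean, to a tight centered Gaussian element.

Since $A_\infty$ and $A_1$ have the same covariance, $EG_L(f)G_L(g)=\operatorname{Cov}(f^L,g^L)$. Moreover $f^L\to f$ in $L^2(\mathbb P)$, because $\|f_l\|_2\lesssim2^{l/2}\|f_l\|_1$, $s>1/2$, and $p_0$ is bounded. The limit is therefore a tight version of $\mathbb G$. This shows that $\mathcal U$ is pregaussian [20, Example 1.5.10].

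(3) *Low frequencies.* We have $Y_n(f^L)=\Lambda(f^L,A_n*K_h)$. By Lemma 3 and dominated convergence,

$$
E\|A_n*K_h-A_n\|_\infty\le\int|K(z)|\,E\omega(A_n,h|z|)\,dz\to0.
$$

Donsker's theorem gives $A_n\rightsquigarrow A_\infty$ in the supremum norm. By continuity of (7), the process $f\mapsto Y_n(f^L)$ converges in law to $G_L$ in $\ell^\infty(\mathcal U)$, for each $L$.

(4) *High frequencies.* Define $J$ by $2^J\le1/h<2^{J+1}$, and take $n$ so large that $J\ge L$. For $l>L$ put $j=l\wedge J$ and $g=f_l*K_h$. Then $\|g\|_1\lesssim\|f_l\|_1$. Differentiating either factor of the convolution gives

$$
\|g'\|_1\le\min\big\{\|f_l'\|_1\|K\|_1,\ h^{-1}\|f_l\|_1\|K\|_{TV}\big\}\lesssim2^j\|f_l\|_1,
$$

where $\|K\|_{TV}$ is the variation of $K$. Lemma 4 with $\delta=2^{-j}$ now yields

$$
|Y_n(f_l)|\lesssim2^j\|f_l\|_1\,\omega(A_n,2^{-j})\le2^{ls}\|f_l\|_1\cdot2^{j(1-s)}\omega(A_n,2^{-j}).
$$

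Summing over $l>L$, we obtain

$$
\sup_{f\in\mathcal U}|Y_n(f)-Y_n(f^L)|\lesssim R_{n,L}:=\max_{L\le j\le J}2^{j(1-s)}\omega(A_n,2^{-j}).
$$

If $s\ge1$, then $R_{n,L}\le\omega(A_n,2^{-L})$. If $s<1$, we bound the maximum by the sum. Lemma 3 gives, respectively,

$$
ER_{n,L}\lesssim2^{-L\gamma}+\frac{\log n}{\sqrt n}\qquad\text{and}\qquad ER_{n,L}\lesssim2^{-L(\gamma+s-1)}+\frac{h^{s-1}\log n}{\sqrt n}.
$$

Using (5) in the second case, we conclude that $\lim_L\limsup_nER_{n,L}=0$.

Finally, let $\Psi$ be a bounded 1-Lipschitz function on $\ell^\infty(\mathcal U)$. Steps (3) and (4) give

$$
\limsup_n|E^*\Psi(Y_n)-E\Psi(\mathbb G)|\lesssim\limsup_nER_{n,L}+E\|G_L-\mathbb G\|_{\mathcal U}.
$$

The right side tends to zero as $L\to\infty$, by steps (2) and (4). Hence $Y_n\rightsquigarrow\mathbb G$. □
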